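# Zero-Cost Walking Gaits of Generic Straight-Legged Skeletons in a General Optimal Control Model of Human Movement

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hagler has proposed that human movements minimize an integral of squared muscle forces and squared yanks. We ask when the minimum of this cost for walking on level ground is exactly zero. We treat the full nonlinear equations of a planar, fore-aft symmetric skeleton with frictionless joints, two straight legs, and an upper body of one or more segments, with or without joint springs. The standing posture is unstable, support passes instantly from foot to foot, and massless retractable tips keep the swing foot off the ground. We prove that, for almost all masses, lengths, and stiffnesses, the skeleton has symmetric, impact-free gaits of zero cost and arbitrarily small amplitude if and only if at least two of its normal modes oscillate. With $k\ge2$ such modes, at least $T^{k-o(1)}$ of these gaits have step time at most $T$, and arbitrarily long distances can be walked at a small speed $v$ for a total cost $O(v^{2/3})$. Without springs, one hanging arm is enough. The effect is nonlinear: for almost all parameter values, the small-angle approximation has no such gait.

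## 1 Introduction

Hagler [1] seeks a single principle that generates the movements of any skeleton. He assigns a movement the cost

$$J=\int\sum_i\left(\alpha_i\dot F_i^2+\varepsilon_iF_i^2\right)dt,\qquad \alpha_i,\varepsilon_i>0, \tag{1}$$

where the $F_i$ are muscle forces and the $\dot F_i$ are their *yanks*. He applies the principle to walking after two simplifications: the skeleton has only two segments, and the angles are small. He obtains a positive cost per step for a symmetric gait, and closes with the expectation that realistic gaits are asymmetric and strike the ground with an impact.

A basic question about this principle is whether walking has to cost anything. The functional (1) vanishes only when the muscles are silent. A periodic gait on level ground can then lose no energy, so each foot must land with zero velocity. We call such a gait *free*. A free gait is a global minimizer of (1) for every choice of the weights.

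The question has a history in the study of passive walking. McGeer's walkers [2, 3] need a slope, and Chatterjee & Garcia [4] showed that their speed vanishes with the slope. Lossless hopping is nevertheless possible. [5] Gomes & Ruina numerically found free brachiation [6] and free walking, the latter for a three-segment model with a spring-mounted torso. [7] Pankov [8] found free gaits of a three-dimensional two-body walker by a small-movement expansion and numerical continuation, with one parameter of the body tuned. He later treated linear models of any dimension with a one-dimensional contact, and conjectured a spectral condition for lossless motion in them. [9] We know of no earlier theorem giving free gaits for a general class of nonlinear skeletons.

In this paper, we prove such a theorem for planar, fore-aft symmetric skeletons with frictionless joints, straight legs with massless retractable tips, an upper body, and an unstable standing posture. For almost every such skeleton, arbitrarily small symmetric free gaits exist exactly when at least two normal modes oscillate. No parameter needs to be tuned. Either of the simplifications made in [1], applied to our model, removes these gaits. Our contact model is more permissive than that of [8, 9], so our results do not contain Pankov's or settle his conjecture.

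The mechanism is the dependence of frequency on amplitude. A symmetric free gait must satisfy as many equations as there are unknowns. In a linear model one unknown, the amplitude, has no effect, and the equations are overdetermined. In the nonlinear model, a small change of amplitude produces a large change of phase over a long step. We take the symmetric formulation from Gomes & Ruina, [7] the use of frequency shifts from Birkhoff & Lewis, [10] and the handling of unstable modes from Shilnikov. [11] To check the required nondegeneracy for every arrangement of segments, we show that analytic continuation in the parameters permutes the modes arbitrarily. The converse rests on Ax's transcendence theorem. [12]

We begin with the model and the statements of the results (Sec. 2). We then construct the free gaits (Sec. 3). Last, we prove the nonexistence results (Sec. 4). The supporting calculations are in the appendices.

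## 2 Optimal Control Model

Here we describe the skeleton and its contact with the ground, reduce the search for a symmetric free gait to a boundary value problem, and state the results.

*2.1 Terminology & Notation*

We write $s$ for the step length, $T$ for the step time, and $v$ for the average speed. Units are fixed throughout. Constants $C$, and the constants in $O(\cdot)$, may depend on the skeleton.

A *design* specifies how the segments are joined and which joints carry springs. A *skeleton* is a design together with a vector $p$ of masses, moments of inertia, lengths, and stiffnesses. A statement holds for *almost every* skeleton of a design if it fails only on a null set of $p$. It holds for a *generic* skeleton if it holds outside a closed null set.

*2.2 Segment & Contact Models*

The skeleton moves in a vertical plane and has $n$ rigid segments joined by frictionless hinges. Segment 1 is the stance leg and segment 2 is the swing leg. Each leg has length $L$, mass $m$, and moment of inertia $I$, with its center of mass at a distance $c\in(0,L)$ from the hip. The hip carries a point mass $m_0$. Segments $3,\dots,n$ form the upper body, which may be any tree rooted at the hip.

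Each segment has an axis containing its joints and its center of mass; this is the fore-aft symmetry. In the *standing posture* all axes are vertical. Segment $i\ge3$ has mass $m_i$ and moment of inertia $I_i$. In the standing posture its center of mass is at signed height $c_i$ above its inner joint, and its other joints are at arbitrary signed heights. Any joint may carry a linear torsion spring that is relaxed in this posture, provided the two legs are treated alike.

Let $q_i$ be the angle of segment $i$ from its standing orientation. Relative to the stance foot, mass $r$ is centered at $\sum_i\ell_{ri}(\sin q_i,\cos q_i)$, where the $\ell_{ri}$ are constant lengths. In particular, $\ell_{11}=L-c$, $\ell_{22}=-c$, and $\ell_{r1}=L$ for $r\ne1$. We put

$$M_{ij}=\sum_rm_r\ell_{ri}\ell_{rj}+I_i\delta_{ij},\qquad b_i=\sum_rm_r\ell_{ri}.$$

Thus $M$ is positive definite, $M_{12}<0$, and $b_1>0>b_2$. With stiffnesses $k_{ij}$, the potential energy is

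$$U=g\sum_ib_i\cos q_i+\tfrac12\sum_{i<j}k_{ij}(q_i-q_j)^2.$$

The equations of motion are

$$\sum_jM_{ij}\left(\cos(q_i-q_j)\ddot q_j+\sin(q_i-q_j)\dot q_j^2\right)+\frac{\partial U}{\partial q_i}=(BF)_i. \tag{2}$$

Here $F$ consists of the $n-1$ muscle torques at the joints. The range of $B$ is the set of vectors whose entries sum to zero, so there is no torque at the foot.

Support is exchanged instantaneously, with both legs at full length. A foot that lands with nonzero velocity has a plastic impact, which strictly lowers the energy. As in [1], the swing leg may shorten to clear the ground. We model this by a massless tip that moves only while unloaded, and so needs no force and does no work. Unlike in [1], the stance leg keeps its length.

The small-angle approximation of (2) with $F=0$ is

$$M\ddot q+Kq=0,\qquad K=\operatorname{Hess}U(0). \tag{3}$$

A mode is *oscillating* if its eigenvalue $\mu_j$ of $M^{-1}K$ is positive, and *falling* if it is negative. We write $k$ for the number of oscillating modes. There is a falling mode whenever the standing center of mass is above the ground, since $\mathbf 1^{\mathrm T}K\mathbf 1=-g\sum b_i<0$ for $\mathbf 1=(1,\dots,1)$.

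*2.3 Symmetric Free Gaits*

Write $x=(q,\dot q)$, and define the $(n-1)$-dimensional space

$$S=\left\{x:\ q=a\,(1,-1,0,\dots,0)\text{ for some }a,\quad \dot q_1=\dot q_2=0\right\}. \tag{4}$$

We regard $a$ as a linear function on $S$. A *symmetric free gait* is given by a time $\tau>0$ and a solution of (2) with $F=0$ such that

$$q(0)=0,\qquad x(\tau)\in S, \tag{5}$$

with $0<a<\pi/2$. Its *amplitude* is $\rho=\max_{0\le t\le\tau}|x(t)|$.

To see that this is a gait, note that $-q(-t)$ solves the same initial value problem as $q(t)$. Hence $q$ is odd and $\dot q$ is even. At time $\tau$ the swing foot is on the ground and at rest, and exchanging the labels of the legs turns $x(\tau)$ into $x(-\tau)$. The motion on $[-\tau,\tau]$ therefore repeats without impacts, with

$$s=2L\sin a,\qquad T=2\tau,\qquad J=0.$$

For small $\rho$ and $\tau\ge1$, the gait respects the ground. The ground force is the body weight plus $O(\rho)$, so it lies in any prescribed friction cone. Without retraction, the height of the swing foot is $L(\cos q_1-\cos q_2)$, which is bounded in absolute value by $C\rho^2\min\{1,(\tau-|t|)^2\}$. Retracting the tip by $C'\rho^2\phi(\tau-t)\phi(\tau+t)$, with $\phi(t)=t^2/(1+t^2)$ and $C'$ large, gives strict clearance and preserves the zero landing velocity.

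The retraction may be needed next to heel-strike and toe-off as well as in mid-swing. We let the ground force and the foot acceleration jump at heel-strike, so we do not impose the zero foot acceleration of the symmetric gait in [1].

*2.4 Main Results*

Fix any design with $n\ge3$.

**Theorem 1.** *Almost every skeleton with at least one falling mode has the following properties.*

*(a) It has symmetric free gaits of arbitrarily small amplitude if and only if $k\ge2$.*

*(b) If $k\ge2$ and $\rho,\delta>0$, then for all large $T$ it has at least $T^{k-\delta}$ symmetric free gaits with amplitude below $\rho$ and step time at most $T$.*

*(c) Its small-angle approximation (3) has no nonzero solution satisfying (5), for any $\tau>0$.*

The next theorem locates the gaits.

**Theorem 2.** *Let $2\le k\le n-1$. The following holds for a generic skeleton with $N=4$, and for almost every skeleton with every even $N\ge4$. For each $\eta\in(0,1)$ there are $\kappa,C>0$ such that, whenever $s_0,T_0>0$ satisfy*

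$$s_0^2T_0\ge1/\kappa,\qquad s_0^NT_0\le\kappa, \tag{6}$$

*there are at least $(s_0^2T_0)^k/C$ symmetric free gaits of amplitude at most $Cs_0$ with*

$$|s/s_0-1|<\eta,\qquad |T/T_0-1|<\eta.$$

It follows that the cost per unit distance can be made to vanish at every sufficiently slow speed.

**Theorem 3.** *Fix a generic skeleton with $2\le k\le n-1$ and any weights in (1). There are $C,v_*>0$ with the following property. For every $0<v<v_*$ and every distance, the skeleton can walk at least that distance without impacts, at average speed $v$, starting and ending at rest in the standing posture, with total cost $J\le Cv^{2/3}$.*

Without springs, $K=-g\operatorname{diag}(b_i)$. There is then always a falling mode, and $k$ is the number of negative $b_i$. Say that an upper-body segment *hangs* if $b_i<0$. Since $b_2<0$, Theorem 1(a) says that *almost every springless skeleton has arbitrarily small symmetric free gaits if and only if some upper-body segment hangs*. An upright trunk and head with a hanging arm is an example. Two identical arms at one shoulder are covered by moving them together as one.

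## 3 Free Gaits with Two or More Oscillating Modes

We first state a nondegeneracy condition that generic skeletons satisfy. We then put the equations in normal form, solve them over half a step, and match the boundary conditions. The section ends with starting and stopping.

*3.1 Modes & the Twist Condition*

Suppose the $\mu_j$ are distinct and nonzero, and let $\xi_j(q)$ be modal coordinates. Choose $\nu_j$ with $\nu_j^2=-\mu_j$. For a real skeleton we take $\nu_j=i\omega_j$ in an oscillating mode and $\nu_j=\lambda_j$ in a falling mode, with $\omega_j,\lambda_j>0$. We put

$$z_j^\pm=\dot\xi_j\pm\nu_j\xi_j.$$

The unforced vector field is odd, so $\dot z_j^\pm=\pm\nu_jz_j^\pm+O(|x|^3)$. It is reversed by the map $(q,\dot q)\mapsto(-q,\dot q)$, which exchanges $z_j^+$ and $z_j^-$.

Let $\gamma_{jl}$ be the coefficient of $z_l^+z_l^-z_j^+$ in the equation for $z_j^+$. For a set $E$ of modes, define

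$$G_j(x)=\nu_j^{-1}\sum_{l\in E}\gamma_{jl}\,z_l^+z_l^-,\qquad j\in E. \tag{7}$$

When $E$ is the set of oscillating modes, $G_j$ is the leading relative shift of the frequency $\omega_j$.

We call $E$ *twisted* if there is an $x_0\in S$ satisfying three conditions:

(i) $z_l^-(x_0)=0$ for every $l\notin E$.

(ii) The following linear map from $S\times\mathbb R$ to $\mathbb R^n$ is invertible:

$$\mathcal D(d,\sigma)=\Big(\big(z_l^-(d)\big)_{l\notin E},\ \big(\sigma+DG_j(x_0)d\big)_{j\in E}\Big). \tag{8}$$

(iii) $a(x_0)\ne0$, and $z_j^+z_j^-(x_0)\ne0$ for every $j\in E$.

Condition (i) allows a long balance before heel-strike. Condition (ii) says that the final state and the duration control all the phases independently.

**Lemma 1.** *A generic skeleton has distinct nonzero eigenvalues and the following properties.*

*(a) If $2\le k\le n-1$, its set of oscillating modes is twisted.*

*(b) Any $n-1$ of the functions $z_j^-$ are linearly independent on $S$.*

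*(c) Every mode moves at least one leg and has $\beta_j:=\xi_j(1,-1,0,\dots,0)\ne0$.*

*(d) The vector $\mathbf 1$ is not an eigenvector of $M^{-1}K$.*

*Moreover, local branches of $\nu_1,\dots,\nu_n$ are linearly independent over $\mathbb C$ as functions of $p$.*

We prove Lemma 1 in Appendices 1–3. By its last assertion, for each fixed $N$ a generic skeleton also satisfies

$$\sum_{j\in E}h_j\omega_j\ne0\quad\text{for all integer vectors with }0<\sum|h_j|\le N, \tag{9}$$

where from now on $E$ is the set of oscillating modes. Almost every skeleton satisfies (9) for all $N$. To prove Theorem 2, we may therefore assume that $E$ is twisted and that (9) holds.

*3.2 Normal Form*

We use the Poincaré–Dulac theorem in its symmetric form (see [13], Chapter 3). It states that a smooth vector field with diagonal linear part can be transformed, by a polynomial change of coordinates tangent to the identity, so that all its Taylor monomials of degree at most $N$ are resonant. A monomial is resonant when the eigenvalues of its factors sum to the eigenvalue of the equation in which it occurs. The change can be chosen to commute with given orthogonal symmetries and reversing symmetries. Here these are $x\mapsto-x$ and $z^+\leftrightarrow z^-$, so the change is $x\mapsto x+O(|x|^3)$.

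In the new coordinates write $z_j=z_j^+$ for $j\in E$, $y^\pm=(z_l^\pm)_{l\notin E}$, and $y=(y^+,y^-)$. A monomial with no factor of $y$ cannot be resonant in an equation for $y$. By (9), it is resonant in the equation for $z_j$ only if it is $z_j$ times a product of factors $|z_l|^2$, and reversibility then makes its coefficient imaginary. Hence, with $\Lambda=\operatorname{diag}(\lambda_l)$,

$$\begin{aligned}\dot z_j&=i\omega_j\big(1+P_j(z)\big)z_j+f_j(x),\\ \dot y^\pm&=\pm\Lambda y^\pm+f^\pm(x),\\ |f(x)|&\le C\left(|x|^2|y|+|x|^{N+1}\right),\end{aligned} \tag{10}$$

where each $P_j$ is real. As there are no quadratic terms, the resonant cubic coefficients are unchanged, and $P_j=G_j+O(|z|^4)$. The condition $q=0$ becomes

$$y^+=y^-,\qquad z_j\in\mathbb R\quad(j\in E). \tag{11}$$

*3.3 Trajectory over Half a Step*

Conditions (i)–(iii) are invariant under scaling, so we arrange $a(x_0)=1/(2L)$. Fix $r\le1$ small enough that $|z_j(d)|\le|z_j(x_0)|/2$ for $|d|\le r$ and $j\in E$. Put $\tau_0=T_0/2$. For $(d,\sigma)$ in the closed ball of radius $r$ in $S\times\mathbb R$, we try the final state and duration

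$$X=s_0(x_0+d),\qquad \tau=\tau_0(1+s_0^2\sigma). \tag{12}$$

Let $\tilde X=X+O(s_0^3)$ denote $X$ in the new coordinates.

Below, $o(\cdot)$ refers to $\kappa\to0$ and is uniform in $(d,\sigma)$ and in all $s_0,T_0$ satisfying (6). In this limit,

$$s_0\to0,\qquad s_0^2\tau_0\to\infty,\qquad s_0^N\tau_0\to0.$$

Multiply the nonlinear terms in (10) by a real cutoff function equal to one for $|x|\le Rs_0$ and zero for $|x|\ge2Rs_0$, where $R=3|x_0|+4$. They then have global Lipschitz constant $O(s_0^2)$, and

$$|f|\le C\left(s_0^2|y|+s_0^{N+1}\right),\qquad |f|\le Cs_0^3. \tag{13}$$

In Appendix 4 we show that the cut-off system has a unique solution on $[0,\tau]$, continuous in $(d,\sigma)$, with

$$z(\tau)=z(\tilde X),\qquad y^+(\tau)=y^+(\tilde X),\qquad y^-(0)=y^+(0). \tag{14}$$

Let $\lambda=\min\lambda_l$. Integrating $y^+$ backward and $y^-$ forward gives

$$|y(t)|\le2e^{-\lambda(\tau-t)}|y^+(\tau)|+2\int_0^\tau e^{-\lambda|t-t'|}|f|\,dt'. \tag{15}$$

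Thus $\int|y|\,dt\le Cs_0+C\int|f|\,dt$. Combining this with (13), we find

$$\int_0^\tau|f|\,dt\le C\left(s_0^3+\tau s_0^{N+1}\right)=o(s_0). \tag{16}$$

Since $P_j$ is real, only $f_j$ changes $|z_j|$. Therefore

$$|z_j(t)|=s_0\big(|z_j(x_0+d)|+o(1)\big),\qquad 0\le t\le\tau. \tag{17}$$

By (13), (15), and (17), $|x(t)|\le3|X|+o(s_0)<Rs_0$. The cutoff is never active, so we have a true trajectory of the skeleton. Forward integration also gives

$$y^-(\tau)=O\left(s_0e^{-\lambda\tau}+s_0^3\right)=o(s_0). \tag{18}$$

By (17), $|z_j(t)|\ge s_0/C$. Let $\theta_j(t)$ be the continuous argument of $z_j(t)$ for which $\theta_j(\tau)$ is within $\pi/2$ of a fixed argument of $z_j(x_0)$. Equations (10), (16), and (17) give

$$-\theta_j(0)=\omega_j\tau\left(1+s_0^2G_j(x_0+d)+o(s_0^2)\right)+O(1). \tag{19}$$

*3.4 Matching the Boundary Conditions*

By (11) and (14), the trajectory satisfies (5) provided that $y^-(\tau)=y^-(\tilde X)$ and every $\theta_j(0)$ lies in $\pi\mathbb Z$. Define a continuous map $\Phi$ from the ball to $\mathbb R^n$ by

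$$\begin{aligned}\Phi_l&=\frac{y_l^-(\tilde X)-y_l^-(\tau)}{s_0},&&l\notin E,\\ \Phi_j&=\frac{-\theta_j(0)-\omega_j\tau_0\left(1+s_0^2G_j(x_0)\right)}{\omega_js_0^2\tau_0},&&j\in E.\end{aligned}$$

Condition (i) and equations (12), (18), and (19) show that, for $w=(d,\sigma)$,

$$\Phi(w)=\mathcal Dw+O(r^2)+o(1). \tag{20}$$

Choose first $r$ and then $\kappa$ so small that $|\mathcal D^{-1}\Phi(w)-w|\le r/2$ on the ball. If $|\mathcal D^{-1}u|\le r/2$, the map

$$w\mapsto w-\mathcal D^{-1}\big(\Phi(w)-u\big)$$

sends the ball into itself. By Brouwer's theorem, $\Phi$ takes the value $u$.

The values we need have $u_l=0$ for $l\notin E$. For $j\in E$, they have $u_j$ in an arithmetic progression of spacing $\pi/(\omega_js_0^2\tau_0)$. A fixed neighborhood of zero contains at least $(s_0^2T_0)^k/C$ such vectors. Different vectors give different pairs $(X,\tau)$, and hence different gaits.

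Each of these gaits has amplitude $O(s_0)$, with

$$s=2L\sin a(X)=s_0\big(1+O(r)+o(1)\big),\qquad T=T_0\big(1+o(1)\big).$$

Taking $r$ small in terms of $\eta$ proves Theorem 2. ∎

Now take $T_0=T/2$ and $s_0=(\kappa/T_0)^{1/N}$. For large $T$, Theorem 2 gives at least $T^{k(1-2/N)}/C$ gaits with step time at most $T$, and their amplitudes tend to zero. Since $N$ is arbitrary, this proves Theorem 1(b) and the "if" part of Theorem 1(a). ∎

*3.5 Starting & Stopping*

The linear system $M\ddot q+Kq=BF$ is controllable unless some eigenvector $e$ has $B^{\mathrm T}e=0$. That would make $e$ a multiple of $\mathbf 1$, which Lemma 1(d) excludes. We can therefore choose a $2n$-dimensional space of smooth torques, supported in $(0,1)$, on which the linearized endpoint map is an isomorphism.

By the inverse function theorem, the nonlinear skeleton can be steered from rest to any small state $x$ in unit time at cost $O(|x|^2)$. By reversibility, it can be brought to rest at a cost of the same order.

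Apply Theorem 2 with $N=4$, $\eta=1/2$, and

$$s_0=(6v/\kappa)^{1/3},\qquad T_0=1/(\kappa s_0^2).$$

For small $v$, (6) holds, and we obtain a free gait of speed at least $2v$. Steer from rest to its state $x(0)$, take free steps, and stop from the same state. The total cost is $O(s_0^2)=O(v^{2/3})$, whatever the number of steps. After enough steps, the distance is as large as required and the average speed exceeds $v$. Standing still costs nothing and lowers the average to $v$. This proves Theorem 3. ∎

*3.6 Discussion*

At every step length and speed produced by Theorem 2, the minimum of (1) is zero. Every optimal periodic gait with that step length and speed is therefore unforced, and so has no impact. At these values, optimality excludes the jarring heel-strike anticipated in [1].

These gaits do not resemble ordinary walking. Their steps are short and slow, and the limbs oscillate many times while the body balances over one foot. We make no claim that they are stable. They show that, on these skeletons, (1) gives no positive cost per unit distance for slow walking. Such a cost would have to come from something the model omits, such as joint friction, the effort of lifting the foot, or a cost of time.

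## 4 Models Without Free Gaits

We first show that the small-angle approximation almost never has a symmetric free gait. We use this to prove that two oscillating modes are necessary for small gaits of the nonlinear model. We then return to two segments.

*4.1 Small-Angle Approximation*

Ax's theorem [12] states the following. If holomorphic functions $Y_1,\dots,Y_r$ on a domain in $\mathbb C^D$ are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(Y,e^Y)\ge r+\operatorname{rank}(\partial Y_j/\partial p_i).$$

Adjoin nonzero constant multiples of the $D$ coordinates $p_i$ to the list. They can be chosen to preserve independence, since at each stage only countably many multiples fail. The lower bound becomes $r+2D$. Discarding the $D$ added exponentials gives

$$\operatorname{trdeg}_{\mathbb C(p)}\mathbb C(p,Y,e^Y)\ge r. \tag{21}$$

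A nonzero solution of (3) and (5) corresponds, after scaling, to a unit vector $x\in S$ and a time $\tau>0$ with

$$z_j^+(x)=e^{2\nu_j\tau}z_j^-(x),\qquad j=1,\dots,n. \tag{22}$$

Suppose such solutions exist for a set of parameters of positive measure. We work in a small open set of parameters where Lemma 1 holds and the modal data are analytic branches of algebraic functions of $p$. The solutions $(p,\tau,x)$ form a real analytic set, which is a countable union of analytic manifolds. [14] By Sard's theorem, one of them projects submersively to $p$ at some point. This gives analytic solutions $\tau(p)$ and $x(p)$ on an open set, and we extend them holomorphically.

Let $H$ be the set of $j$ for which $z_j^-(x(p))$ is not identically zero, and let $r=|H|$. By (22), $r\ge1$ and $x(p)$ lies in

$$S_H=\{x\in S:\ \xi_j=\dot\xi_j=0\text{ for }j\notin H\}.$$

We claim that $\dim S_H\le r-1$. If $r=n$, this is the dimension of $S$. If $r<n$, then $a=0$ on $S_H$ because every $\beta_j\ne0$. The velocity lies in the span of $r$ modes, and the condition $\dot q_1=\dot q_2=0$ is nontrivial on that span by Lemma 1(c). This proves the claim.

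The equations of $S_H$ have coefficients algebraic over $\mathbb C(p)$. For $j\in H$, put $Y_j=2\nu_j\tau$. By (22), $e^{Y_j}$ is a ratio of two linear functions of $x$, and so depends only on the direction of $x$ in $S_H$. Therefore

$$\operatorname{trdeg}_{\mathbb C(p)}\mathbb C(p,e^Y)\le r-2. \tag{23}$$

Suppose first that the $Y_j$ are independent over $\mathbb Q$ modulo constants. They are all algebraic over $\mathbb C(p,\tau)$, so adjoining them raises (23) by at most one. This contradicts (21).

Otherwise, $\tau\sum h_j\nu_j$ is constant for some nonzero integer vector $h$. The constant is nonzero by the last assertion of Lemma 1. Hence $\tau$ and all the $Y_j$ are algebraic over $\mathbb C(p)$. Two nonproportional relations of this kind would give a complex linear relation among the $\nu_j$, which is impossible. So $r-1$ of the $Y_j$ are independent, and (21) applied to them contradicts (23). This proves Theorem 1(c). ∎

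*4.2 Fewer Than Two Oscillating Modes*

Take a skeleton with $k\le1$ for which Lemma 1 and Theorem 1(c) hold. Suppose it has symmetric free gaits with amplitudes $\rho\to0$. Passing to a subsequence, there are three cases.

*Case 1: $\tau$ has a finite positive limit.* A subsequence of $x(t)/\rho$ converges to a nonzero solution of (3) and (5). This contradicts Theorem 1(c).

*Case 2: $\tau\to0$.* Along a subsequence, $\dot q/\rho$ converges uniformly to a nonzero constant vector $u$, and $q(\tau)/(\rho\tau)\to u$. By (4), $u$ is a multiple of $(1,-1,0,\dots,0)$ and has $u_1=u_2=0$. This is impossible.

*Case 3: $\tau\to\infty$.* For each falling mode, forward integration gives

$$z_l^-(\tau)=O\left(\rho e^{-\lambda\tau}+\rho^3\right)=o(\rho).$$

There are at least $n-1$ falling modes, so Lemma 1(b) gives $x(\tau)=o(\rho)$. Integrating $z_l^+$ backward shows that it is $o(\rho)$ throughout $[0,\tau]$. Since $z_l^-(0)=z_l^+(0)$, the same is true of $z_l^-$.

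With $M$-orthonormal modes, the conserved energy relative to standing is

$$\tfrac12\sum_jz_j^+z_j^-+O(\rho^4).$$

At time $\tau$ this is $o(\rho^2)$. The single oscillating mode, if there is one, is therefore also $o(\rho)$ throughout. This contradicts the definition of $\rho$ and completes the proof of Theorem 1. ∎

*4.3 Two Segments*

For comparison, we recall why a skeleton with two segments and no springs has no advancing periodic free gait with $|q_1|,|q_2|<\pi/2$ (cf. [4]).

At a step of nonzero length, $q_1=-q_2=a\ne0$. The landing foot is at rest only if both legs are, so the energy is $g(b_1+b_2)\cos a$. Here $b_1+b_2>0$, and every state with $q_1=0$ has energy at least $g(b_1+b_2)$. Thus the hip never passes over the stance foot.

The energy fixes $|a|$, and each step of nonzero length reverses the sign of $q_1$. Such steps therefore have equal lengths and alternate in direction, and the skeleton does not advance.

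*4.4 Discussion*

Two segments without springs admit no free walking, and the small-angle approximation almost never admits a symmetric free gait. Yet almost every springless skeleton with a hanging upper-body segment has infinitely many. A positive cost calculated under either simplification thus need not bound the cost of the full skeleton from below, even when all the angles are small.

The necessity of two oscillating modes is proved only for symmetric gaits of small amplitude. We have not treated larger or asymmetric gaits, bending knees, or feet that cannot retract.

**Appendix 1**

We calculate the effect of adding a light segment. Take a springless skeleton with $n-1\ge2$ segments and distinct nonzero eigenvalues. Attach a terminal segment of mass $\delta m_n$ and moment of inertia $\delta I_n$, and divide its equation in (2) by $\delta$. The resulting vector field is analytic in $\delta$ at zero.

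At $\delta=0$, the old equations are unchanged. The new equation is

$$(I_n+m_nc_n^2)\ddot q_n+m_nc_n\sum_{i<n}\ell_{ni}\left(\cos(q_n-q_i)\ddot q_i+\sin(q_n-q_i)\dot q_i^2\right)=gm_nc_n\sin q_n. \tag{24}$$

The linearization is block triangular, with the new eigenvalue

$$\mu_n=-\frac{gm_nc_n}{I_n+m_nc_n^2}. \tag{25}$$

This can be any nonzero real number. We take it different from the old eigenvalues, so that all modal data are continuous at $\delta=0$.

At $\delta=0$, the old modal coordinates are unchanged, and $\xi_n$ is $q_n$ plus a linear function of the old angles. The new eigenvector is $(0,\dots,0,1)$. An old eigenvector $e$ with eigenvalue $\mu$ acquires a last component given by

$$(\mu_n-\mu)\,e_n=\frac{\mu\,m_nc_n}{I_n+m_nc_n^2}\sum_{i<n}\ell_{ni}e_i. \tag{26}$$

When the old coordinates vanish, (24) becomes $\ddot\xi_n=-\mu_n\sin\xi_n$. Substituting $\xi_n=(z_n^+-z_n^-)/(2\nu_n)$ in the cubic term $\mu_n\xi_n^3/6$ gives

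$$\gamma_{nn}/\nu_n=-1/(16\mu_n). \tag{27}$$

Also $\gamma_{jn}=0$ for $j<n$, since the old equations do not involve the new segment.

**Appendix 2**

We show that analytic continuation permutes the modes arbitrarily. Let $\mathcal P$ be the set of complex parameter vectors for which $M$ is invertible and the eigenvalues are distinct and nonzero. It is the complement of an algebraic hypersurface and is nonempty by Appendix 1, so it is connected. Let $\mathcal X$ be the finite covering of $\mathcal P$ consisting of all $(p,\nu_1,\dots,\nu_n)$ for which the $-\nu_j^2$ list the eigenvalues.

**Lemma 2.** *For $n\ge3$, the covering $\mathcal X$ is connected.*

*Proof.* We must realize every signed permutation of the $\nu_j$ by a loop in $\mathcal P$. It suffices to use loops on which all stiffnesses are zero. We first prove, by induction from $n=2$, that every permutation of the $\mu_j$ is realized.

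For $n=2$, the discriminant of $\chi(\mu)=\det(K-\mu M)$ is

$$(K_{11}M_{22}-K_{22}M_{11})^2+4K_{11}K_{22}M_{12}^2.$$

Fix physical values of all parameters except the leg inertia $I$. The discriminant is the square of a nonconstant affine function of $I$, plus a nonzero constant. Its zeros are simple, so a small circle around one exchanges the eigenvalues.

Now add a terminal segment. Choose finitely many loops that generate all permutations of the old eigenvalues, and choose $\mu_n$ outside the compact set swept out by those eigenvalues. For small $\delta\ne0$, these loops induce the same permutations in the larger skeleton and fix its new eigenvalue. It remains to connect the new eigenvalue to an old one.

Let $\chi_1$ be the minor of $K-\mu M$ that omits row and column $n$. Writing $I'$ for the actual moment of inertia of segment $n$, we have

$$\chi=\chi_0-\mu I'\chi_1,$$

where $\chi_0$ and $\chi_1$ do not depend on $I'$. The pairs $(p,\mu)$ with springless $p\in\mathcal P$, $\chi=0$, and $\chi_1\ne0$ therefore form the graph of $I'=\chi_0/(\mu\chi_1)$ over a Zariski open subset of an affine space. This graph is connected.

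At a simple eigenvalue with eigenvector $e$, the adjugate of the symmetric matrix $K-\mu M$ is a nonzero multiple of $ee^{\mathrm T}$. Thus $\chi_1\ne0$ exactly when $e_n\ne0$. For small $\delta$, this holds for the new mode. By (26) it also holds for some old mode, because $\ell_{n1}=L\ne0$ and the old eigenvectors form a basis. A path in the graph joining these two eigenvalues projects to the required loop, and the induction is complete.

Finally, let $c_n$ travel around a small circle about zero, with $\delta$ sufficiently small. By (25), $\mu_n$ winds once around zero while the other eigenvalues stay nearly constant. This changes the sign of $\nu_n$ alone. Conjugating by the permutations gives every sign change. ∎

**Appendix 3**

We prove Lemma 1. A relation $\sum h_j\nu_j=0$ on an open set extends to all of $\mathcal X$ by Lemma 2. Changing the sign of one $\nu_j$ shows that $h_j=0$. This proves the last assertion.

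*Reduction to examples.* The definitions in Sec. 3.1 make sense on $\mathcal X$ for any index set $E$, if we allow complex $x_0$, $d$, and $\sigma$. For a fixed choice of indices, each of (b), (c), and (d) fails on a closed analytic subset of $\mathcal X$.

The same holds for the twist condition with $|E|=k\ge2$. Supplement the $n-k$ functions $z_l^-$, $l\notin E$, by $k-2$ arbitrary linear functions on $S$. Let $x_0$ be the vector of signed maximal minors of these $n-2$ functions. If the $z_l^-$ are independent, these vectors give every direction satisfying (i). If they are dependent, then $x_0=0$ and (ii) is impossible. Hence $E$ fails to be twisted exactly where all the locally holomorphic functions

$$a(x_0)\,\det\mathcal D\,\prod_{j\in E}z_j^+z_j^-(x_0) \tag{28}$$

vanish.

Since $\mathcal X$ is connected, one example makes each failure set a proper analytic subset. Its projection is a proper analytic subset of $\mathcal P$. Together with the complement of $\mathcal P$, this meets the real parameters in a closed null set. Outside that set, the property holds for every labeling of the modes.

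For a real skeleton and its actual oscillating modes, (i) defines a real subspace. A polynomial that is nonzero somewhere on its complexification is nonzero somewhere on it, so $x_0$ can be taken real. It therefore suffices to give one springless example of each property, with one choice of labels.

*The legs.* For $n=2$, there is one falling mode and one oscillating mode. The two entries of $K(1,-1)^{\mathrm T}$ have the same sign, while those of $M(1,-1)^{\mathrm T}$ have opposite signs. So $(1,-1)$ is not an eigenvector, and both $\beta_j$ are nonzero. Both eigenvectors have $e_1\ne0$, because $M_{12}\ne0$.

*Properties (b)–(d).* Build the design by adding light segments one at a time. The falling leg mode retains the properties in (c). The last mode added is not a multiple of $\mathbf 1$, which gives (d).

For (b), the falling leg mode has $z^-=-\lambda\beta a$, a nonzero function on the one-dimensional space $S$ of the legs. Each added segment adjoins a coordinate $\dot q_n$ to $S$. At $\delta=0$, this coordinate occurs with coefficient one in $z_n^-$ and is absent from the old functions. Independence is thus preserved, first at $\delta=0$ and then for small $\delta$.

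*Extending the twist condition.* Suppose the smaller skeleton has $E$ and $x_0$ satisfying (i) and (ii). At $\delta=0$, we extend $x_0$ by choosing $\dot q_n$ in one of two ways.

If $\mu_n<0$, leave $E$ unchanged and choose $\dot q_n$ so that $z_n^-(x_0)=0$. The enlarged map $\mathcal D$ is block triangular, with new diagonal entry one.

If $\mu_n>0$, add $n$ to $E$ and choose $\dot q_n$ so that $\dot\xi_n(x_0)\ne0$. By (27), $\mathcal D$ is block triangular, with new diagonal entry $-\dot\xi_n(x_0)/(8\mu_n)$. Also $z_n^+z_n^-(x_0)\ne0$.

In both cases (i) and (ii) hold, and (iii) holds if it held before. By (ii), the equations in (i) have full rank, so their solutions vary continuously with $\delta$. All these conclusions therefore persist for small $\delta>0$.

*Starting the induction.* For the legs alone, let $E$ consist of the oscillating mode. Then $x_0=0$ satisfies (i) and (ii), with $\mathcal D(a,\sigma)=(-\lambda\beta a,\sigma)$. Add segment 3 at the hip with $\mu_3>0$. For small $\delta>0$, we obtain an $x_0$ satisfying (i) and (ii), with $\dot q_3=1$ and $z_3^+z_3^-\ne0$.

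We claim that $a(x_0)\ne0$. Let $e$ be the falling eigenvector. Its modal coordinate is a nonzero multiple of $e^{\mathrm T}Mq$, and hence of $e^{\mathrm T}Kq$. The coefficient of $q_3$ in the latter is $-g\delta m_3c_3e_3$. This is nonzero for small $\delta>0$, by (26) and $e_1\ne0$. So (i) cannot hold with $a=0$.

The oscillating leg mode now has $\xi_j(x_0)=\beta_ja\ne0$, and (iii) follows. Add the remaining segments, $k-2$ with positive new eigenvalues and $n-1-k$ with negative ones. This gives a twisted set of each size $2\le k\le n-1$ and proves (a). ∎

**Appendix 4**

We solve the boundary value problem (14). Let $W=(W_z,W_+,W_-)$ be the cut-off nonlinear terms, and let $\Omega=\operatorname{diag}(\omega_j)$. The problem is equivalent to

$$\begin{aligned}z(t)&=e^{i\Omega(t-\tau)}z(\tilde X)-\int_t^\tau e^{i\Omega(t-t')}W_z\,dt',\\ y^+(t)&=e^{\Lambda(t-\tau)}y^+(\tilde X)-\int_t^\tau e^{\Lambda(t-t')}W_+\,dt',\\ y^-(t)&=e^{-\Lambda t}y^+(0)+\int_0^te^{-\Lambda(t-t')}W_-\,dt',\end{aligned} \tag{29}$$

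where $y^+(0)$ in the third line stands for the right side of the second line at $t=0$.

Give continuous curves the norm $\sup_te^{-\lambda(\tau-t)/2}|x(t)|$. Each integral operator in (29), including the one inside $e^{-\Lambda t}y^+(0)$, has norm at most $2/\lambda$, independently of $\tau$. Since $W$ has Lipschitz constant $O(s_0^2)$, the right side is a contraction for small $s_0$. This gives existence and uniqueness.

Since $W$ is bounded, the initial values $x(0)$ remain bounded along any convergent sequence of data $(\tilde X,\tau)$. Every subsequential limit solves the limiting boundary value problem. Uniqueness then gives continuous dependence on the data. ∎

## References

[1] S. Hagler, A General Optimal Control Model of Human Movement Patterns I: Walking Gait, arXiv:1706.05452 (2017).

[2] T. McGeer, Passive dynamic walking, *Int. J. Robotics Res.* 9 (1990), 62–82.

[3] M. Garcia, A. Chatterjee, A. Ruina, and M. Coleman, The simplest walking model: stability, complexity, and scaling, *J. Biomech. Eng.* 120 (1998), 281–288.

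[4] A. Chatterjee and M. Garcia, Small slope implies low speed for McGeer's passive walking machines, *Dyn. Stab. Syst.* 15 (2000), 139–157.

[5] A. Chatterjee, R. Pratap, C. K. Reddy, and A. Ruina, Persistent passive hopping and juggling is possible even with plastic collisions, *Int. J. Robotics Res.* 21 (2002), 621–634.

[6] M. Gomes and A. Ruina, A five-link 2D brachiating ape model with life-like zero-energy-cost motions, *J. Theor. Biol.* 237 (2005), 265–278.

[7] M. Gomes and A. Ruina, Walking model with no energy cost, *Phys. Rev. E* 83 (2011), 032901.

[8] S. Pankov, Three-dimensional bipedal model with zero-energy-cost walking, arXiv:2106.11765 (2021).

[9] S. Pankov, Energy-conserving intermittent-contact motion in complex models, arXiv:2402.16010 (2024).

[10] G. D. Birkhoff and D. C. Lewis, On the periodic motions near a given periodic motion of a dynamical system, *Ann. Mat. Pura Appl.* 12 (1934), 117–133.

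[11] L. P. Shilnikov, On a Poincaré–Birkhoff problem, *Math. USSR-Sb.* 3 (1967), 353–371.

[12] J. Ax, On Schanuel's conjectures, *Ann. of Math.* 93 (1971), 252–268.

[13] M. Haragus and G. Iooss, *Local Bifurcations, Center Manifolds, and Normal Forms in Infinite-Dimensional Dynamical Systems*, Springer (2011).

[14] E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* 67 (1988), 5–42.
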